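# On the hidden convexity of optimal control of the obstacle problem with small control cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** Obstacle problem, Optimal control, Abs-linearization, Global optimality, Quadratic growth, Boundary layer

## Abstract

We study tracking-type optimal control of the elliptic obstacle problem without control constraints in dimension $d\le3$. Constant abs-linearization replaces this nonconvex problem by a convex one in which a fixed signature prescribes the contact set. Suppose that the data are bounded, that the desired state $y_d$ crosses the obstacle $\psi$ transversally or jumps across it along an interior hypersurface, and that a compatibility condition holds on the boundary. For every sufficiently small control cost $\alpha$, we prove that the global solution is unique and satisfies a global quadratic growth condition. It is exactly the solution of one explicit convex quadratic problem, which enforces only half of the a priori signature $\operatorname{sign}(\psi-y_d)$.

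If moreover the data are smooth, $y_d=0>\psi$ on the boundary, and the classical nondegeneracy condition holds, the optimal contact set is $\{y_d\le\psi\}$ with a layer of width $(4\alpha)^{1/4}+O(\alpha^{1/2})$ removed. Without the crossing assumption, uniqueness can fail along a sequence $\alpha_n\to0$, even for smooth data.

## 1. Introduction

This paper concerns the global solution of optimal control problems for the obstacle problem. Their control-to-state map is nonlinear and nonsmooth, and their reduced objective is in general not convex. Necessary optimality conditions go back to Mignot and Puel [1,2], but a point satisfying them need not be a global solution.

Weiß and Weymuth [3], building on [4], propose to fix a signature $\bar\sigma$ that predicts where contact occurs, and to solve the resulting constant abs-linearized (CAL) problem. Their a priori choice is $\bar\sigma_\psi=\operatorname{sign}(\psi-y_d)$. They observe that this choice can fail and ask how to choose or update the signature so that the computed solution is optimal. Their error analysis, like that of [5], also assumes quadratic growth.

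Uniqueness of the global solution is known under one-sided conditions on the data. Mignot [1] treats $y_d\le\psi$, and Christof and Wachsmuth [6] treat subharmonic obstacles. Further criteria for local or global optimality are given in [6–8], but they must be checked at the unknown stationary point. We know of no earlier a priori result for a general class of desired states that cross a strictly superharmonic obstacle.

We prove such a result for small control cost. The CAL problem imposes two conditions: the contact force vanishes where $\bar\sigma=-1$, and the state touches the obstacle where $\bar\sigma=+1$. We keep the first and drop the second. Under the crossing and boundary conditions of Assumption 3.1, this convex problem with $\bar\sigma=\bar\sigma_\psi$ yields the exact global solution for all small $\alpha$ (Theorem 3.2). No switching is needed, and quadratic growth follows from the data. Under the stronger Assumption 4.1 we also compute the optimal contact set to second order and show that enforcing all of $\bar\sigma_\psi$ is not optimal for small $\alpha$ (Theorem 4.2).

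The mechanism is a layer of width $\alpha^{1/4}$ around the crossing. In it the optimal state leaves the obstacle before the desired state does, and the adjoint state is positive. This confines the contact set to a region where a maximum principle applies, as it does in Mignot's case.

Several tools are borrowed. The elimination of the control in Lemma 2.2 is from [6], and expansions such as (3.8) are used in [6–8]. Boundary layer expansions for cheap control are classical [9]. The persistence of flatness in Section 4 follows an idea of Blank [10].

Section 2 fixes the setting. Section 3 introduces the convex problem and proves its exactness. Section 4 estimates the error of the a priori signature. Section 5 contains examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation and problem statement

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $v^\pm=\max(\pm v,0)$. With $K=\{v\in H_0^1(\Omega):v\ge\psi\}$, the problem is

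$$\begin{aligned}&\min_{(y,u)\in K\times L^2(\Omega)}J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\\&\text{s.t.}\quad(\nabla y,\nabla(v-y))\ge(u+f,v-y)\quad\forall v\in K.\end{aligned}\tag{2.1}$$

The standing assumptions are as follows.

(i) $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain, either a convex polytope or of class $C^{1,1}$.

(ii) $\psi\in W^{2,\infty}(\Omega)$ and $\psi\le0$ on $\partial\Omega$.

(iii) $f,y_d\in L^\infty(\Omega)$ and $\alpha>0$.

We set $Y=H^2(\Omega)\cap H_0^1(\Omega)\subset C(\bar\Omega)$ and

$$w=y-\psi,\qquad w_d=y_d-\psi,\qquad g=f+\Delta\psi,\qquad\ell=\alpha^{1/4}.$$

As in [3], $\bar\sigma_\psi=\pm1$ on $\Omega^\pm$, where $\Omega^+=\{w_d\le0\}$ and $\Omega^-=\{w_d>0\}$. Constants $c,C>0$ may depend on the data but not on $\alpha$.

### 2.2. Known results

For $u\in L^2(\Omega)$ the variational inequality has a unique solution $y=S(u)\in Y$, characterized by

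$$-\Delta w=u+g+\xi,\qquad\xi\ge0,\qquad w\ge0,\qquad\xi w=0,\tag{2.2}$$

see [11]. Since $\Delta w=0$ a.e. on $\{w=0\}$, we have $\xi=-(u+g)1_{\{w=0\}}$. Moreover,

$$\|\nabla(S(u_1)-S(u_2))\|^2\le(u_1-u_2,S(u_1)-S(u_2)).\tag{2.3}$$

Problem (2.1) has a global solution. Throughout, $(y^*,u^*)$ denotes any one of them, with associated $w^*,\xi^*$ and contact set $\mathcal A=\{x\in\Omega:w^*(x)=0\}$.

**Proposition 2.1** (Strong stationarity [1,2]). *Let*
$$\mathcal K=\{v\in H_0^1(\Omega):v\ge0\text{ quasi-everywhere on }\mathcal A,\ (\xi^*,v)=0\}.$$
*Then $p:=-\alpha u^*$ belongs to $\mathcal K$, and*
$$\langle\mu,v\rangle:=(w^*-w_d,v)-(\nabla p,\nabla v)\ge0\qquad\forall v\in\mathcal K.\tag{2.4}$$

In particular, $p\xi^*=0$. On the open set $\Omega\setminus\mathcal A$ we have $p=\alpha(\Delta w^*+g)$ and $-\Delta p=w^*-w_d$, so $p$ is continuous there. Comparison with the control $u=0$ gives, for $\alpha\le1$,

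$$\|w^*\|+\ell^2\|\Delta w^*\|+\ell^{-2}\|p\|\le C.\tag{2.5}$$

**Lemma 2.2** (cf. [6]). *Let $E(w)=\frac12\|w-w_d\|^2+\frac\alpha2\|\Delta w+g\|^2$. Then $\xi^*=g^-1_{\mathcal A}$, and every nonnegative $w\in Y-\psi$ satisfies*
$$E(w^*)\le E(w)+\frac\alpha2\int_{\{w\ne w^*\}}g^2\,dx.$$

**Proof.** By (2.2), a control produces $w$ exactly when $u=-\Delta w-g$ on $\{w>0\}$ and $u\le-g$ on $\{w=0\}$. The cheapest such control equals $-g^+$ on $\{w=0\}$. Its objective value is $E(w)-\frac\alpha2\int_{\{w=0\}}(g^-)^2$, and $w^*$ minimizes this expression. □

## 3. The one-sided constant abs-linearization

### 3.1. Reformulation of the optimal control problem

For $\varepsilon\ge0$ and $(y,u,\xi)\in Y\times L^2(\Omega)\times L^2(\Omega)$, consider the linear constraints

$$-\Delta y=u+f+\xi,\qquad\xi\ge0,\qquad w+\varepsilon\xi\ge0.\tag{3.1}$$

Adding $\xi(w+\varepsilon\xi)=0$ gives the obstacle problem if $\varepsilon=0$. If $\varepsilon>0$, it gives the penalized equation of [3], where $\xi=w^-/\varepsilon$. The CAL problem replaces this product condition by

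$$\xi=0\ \text{ on }\{\bar\sigma=-1\},\qquad w+\varepsilon\xi=0\ \text{ on }\{\bar\sigma=+1\}.\tag{3.2}$$

We take $\bar\sigma=\bar\sigma_\psi$ and omit the second condition. The result is the convex quadratic problem

$$\min J(y,u)\quad\text{s.t. (3.1) and }\ \xi=0\text{ a.e. on }\{y_d>\psi\}.\tag{$R_\varepsilon$}$$

Its feasible set does not in general contain that of the original problem, nor is it contained in it.

**Assumption 3.1.** There is a compact $C^1$ hypersurface $\Sigma\subset\Omega$ without boundary, possibly empty, with the following properties.

(i) $w_d$ is continuous and nonzero on $\bar\Omega\setminus\Sigma$.

(ii) Each component of $\Sigma$ is a *crossing* or a *jump*. Near a crossing, $w_d$ is $C^1$, and on it $w_d=0$ and $\nabla w_d\neq0$. At a jump, $w_d$ extends continuously from both sides, with positive limits from one side and negative limits from the other.

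(iii) Let $\Gamma^-=\{x\in\partial\Omega:y_d>\psi\}$. Either $y_d=0$ on $\Gamma^-$, or $\Omega$ is of class $C^{1,1}$ and $y_d>\frac{14}{15}\psi$ on $\Gamma^-$.

We count $\Sigma$ as part of $\Omega^+$. Condition (iii) keeps the boundary layer along $\Gamma^-$ off the obstacle. If $\psi<0$ on $\partial\Omega$, smoothing and Sard's theorem show that the assumption holds for an open dense set of targets in $\{y_d\in C^1(\bar\Omega):y_d|_{\partial\Omega}=0\}$. No sign condition is imposed on $g$.

**Theorem 3.2.** *Under Assumption 3.1 there is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$.*

1. *Problem (2.1) has exactly one global solution, and for all $u\in L^2(\Omega)$,*
$$J(S(u),u)\ge J(y^*,u^*)+\frac14\|S(u)-y^*\|^2+\frac\alpha{10}\|u-u^*\|^2.\tag{3.3}$$
2. *The triple $(y^*,u^*,\xi^*)$ is the unique solution of the convex problem $(R_0)$.*

An optimal signature is therefore obtained by solving $(R_0)$ once and setting $\bar\sigma=+1$ exactly where $y=\psi$. The proof occupies Sections 3.2 and 3.3.

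### 3.2. The transition layer

We first construct one-dimensional profiles.

**Lemma 3.3.** *Let $\Lambda(\tau)=\tau$, or $\Lambda=c_+1_{(0,\infty)}-c_-1_{(-\infty,0)}$ with $c_\pm>0$. There are $\tau_0<0$ and $W\in C^2(\mathbb R)$, with $W',W'',W'''$ bounded, such that:*

1. *$W=0$ on $(-\infty,\tau_0]$ and $W>0$ on $(\tau_0,\infty)$;*
2. *$W''''+W-\Lambda$ is a nonnegative measure supported in $(-\infty,\tau_0]$;*
3. *$\inf_{\tau\ge0}W>0$ and $W''(0)>0$.*

*The bounds are locally uniform in $c_\pm$. For $\Lambda(\tau)=\tau$ we have $\tau_0=-\sqrt2$ and, with $s=1+\tau/\sqrt2\ge0$,*
$$W(\tau)=\tau+\sqrt2e^{-s}\cos s,\qquad W''(\tau)=\sqrt2e^{-s}\sin s.\tag{3.4}$$

**Proof.** For $\tau=\sqrt2\rho\ge0$ put
$$k(\tau)=\sqrt2e^{-\rho}\sin\rho,\qquad k_1(\tau)=\int_0^\tau k=1-e^{-\rho}(\cos\rho+\sin\rho),$$
and extend both functions by zero. Then $k''+\sqrt2k'+k$ is the Dirac mass at $0$. Also $k_1>0$ on $(0,\infty)$, with limit $1$ at infinity.

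We choose a nondecreasing Lipschitz function $Z$ vanishing on $(-\infty,\tau_0]$ and set $W=k*Z=k_1*Z'$. Factoring $\partial^4+1$ gives
$$W''''+W=Z''-\sqrt2Z'+Z.$$

For $\Lambda(\tau)=\tau$, take $Z=(\tau+\sqrt2)^+$. This yields (3.4).

For the jump, choose $\tau_0\in(-\sqrt2\pi,0)$ with $k_1(-\tau_0)=c_+/(c_++c_-)$, and take
$$Z(\tau)=c_+-(c_++c_-)k_1(-\tau)\qquad(\tau\ge\tau_0).$$
Then $W\to c_+$ at infinity, and $W''(0)=(k'*Z')(0)=\frac12(c_++c_-)k(-\tau_0)^2>0$.

In both cases $Z''-\sqrt2Z'+Z$ equals $\Lambda1_{(\tau_0,\infty)}$ plus a positive point mass at $\tau_0$. Since $\Lambda<0$ to the left of $\tau_0$, assertion 2 follows. The other assertions follow from the convolution formula. □

The next lemma compares a global solution with a local profile. Fix $r_0>0$. For $x_0\in\bar\Omega$, write $D=\Omega\cap B_{r_0}(x_0)$ and
$$|v|_{x_0}^2=\ell^{-d}\int_De^{-|x-x_0|/(R\ell)}v^2\,dx,$$
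where $R=R(d)\ge1$ is chosen in the proof.

**Lemma 3.4.** *Let $0\le\Phi\in H^2(D)$ satisfy $\Phi=-\psi$ on $\partial\Omega\cap B_{r_0}(x_0)$, with $\Phi$ and $\ell^2\Delta\Phi$ bounded in $L^2(D)$ independently of $\ell$ and $x_0$. Set $z=w^*-\Phi$. Suppose that $Q,L\in L^2(D)$ satisfy*
$$\int_D\ell^2Q\,\Delta(\eta z)+(\Phi-L)\eta z\,dx\ge0\qquad\text{for }0\le\eta\in C_c^\infty(B_{r_0}(x_0)).\tag{3.5}$$
*Then, for small $\ell$,*
$$\sup_{\Omega\cap B_\ell(x_0)}|z|+|\ell^2\Delta z|_{x_0}\le C\big(|w_d-L|_{x_0}+|\ell^2\Delta\Phi-Q|_{x_0}+\ell^2\big).$$

**Proof.** Use the variable $(x-x_0)/\ell$. This turns $\ell^2\Delta$ into $\Delta$ and $r_0$ into $r=r_0/\ell$. Put $\tilde g=\ell^2g$ and
$$F=z^2+|\Delta z|^2,\qquad h=|w_d-L|^2+|\Delta\Phi-Q|^2+\tilde g^2.$$
All integrands are extended by zero outside the rescaled set $D$.

For $|x|\le r-3R$, choose a cutoff $0\le\eta\le1$ supported in $B_{2R}(x)$ and equal to $1$ on $B_R(x)$, with $|\nabla\eta|+|\nabla^2\eta|\le C/R$. Let $v=\eta z$. The function $w^*-v=(1-\eta)w^*+\eta\Phi$ is admissible in Lemma 2.2, so
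$$\int(w^*-w_d)v+(\Delta w^*+\tilde g)\Delta v\le\frac12\int(v^2+|\Delta v|^2)+\frac12\int_{B_{2R}(x)}\tilde g^2.$$
Subtracting (3.5) and applying Young's inequality gives
$$\int zv+\Delta z\,\Delta v\le\frac34\int(v^2+|\Delta v|^2)+C\int_{B_{2R}(x)}h.$$
We have $|\Delta v-\eta\Delta z|\le C(|z|+|\nabla z|)/R$. Since $z$ vanishes on the boundary of the domain, integration by parts gives $\int_{B_{2R}(x)}|\nabla z|^2\le C\int_{B_{3R}(x)}F$. Using $\eta-\frac34\eta^2\ge\frac14\eta$, we obtain
$$\int_{B_R(x)}F\le\frac CR\int_{B_{3R}(x)}F+C\int_{B_{3R}(x)}h,\qquad C=C(d).$$

Multiply by $\omega(x)=e^{-|x|/R}$ and integrate in $x$. On $B_{3R}(x)$ the weight differs from $\omega(x)$ by a factor of at most $e^3$. At the remaining centers $|x|>r-3R$ it is at most $e^{3-r/R}$. Fubini's theorem therefore gives
$$\int\omega F\le\frac CR\int\omega F+C\int\omega h+Ce^{-r/R}\int F.$$
Choose $R$ so that the first term on the right can be absorbed. By (2.5), the last term is $O(\ell^4)$.

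Finally, the zero extension of $|z|$ satisfies $-\Delta|z|\le F^{1/2}$ in $B_2$, by Kato's inequality. As $d\le3$, the local maximum principle gives $\sup_{B_1}|z|^2\le C\int_{B_2}F$. □

**Proposition 3.5.** *Under Assumption 3.1 and for small $\alpha$, every global solution satisfies*
$$w^*\ge c\min\{\ell,\operatorname{dist}(\cdot,\partial\Omega)\}\ \text{ on }\Omega^-\cup\Sigma,\qquad p>0\ \text{ on }\Sigma.\tag{3.6}$$

**Proof.** Choose $r_0$ small, in particular so that the $2r_0$-neighborhoods of the components of $\Sigma$ and $\partial\Omega$ are disjoint. We apply Lemma 3.4 at $x_0\in\Omega^-\cup\Sigma$. Below, "near" means within distance $r_0$, and all error terms are uniform in $x_0$ and in the global solution.

*Step 1: Points near $\Sigma$.* Near a crossing, let $L$ be the affine Taylor polynomial of $w_d$ at $x_0$, and put
$$a=|\nabla L|\ge c,\qquad\Phi=a\ell\,W\big(L/(a\ell)\big),\qquad m=\ell.$$

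Near a jump, let $x_1\in\Sigma$ be a nearest point and $n$ the unit normal there pointing into $\Omega^-$. Take $c_+=w_d(x_0)$, understood as the positive limit if $x_0\in\Sigma$. Let $-c_-$ be the negative limit at $x_1$. With $\tau=(x-x_1)\cdot n/\ell$, put
$$L=\Lambda(\tau),\qquad\Phi=W(\tau),\qquad m=1.$$

In both cases take $Q=\ell^2\Delta\Phi$. Then (3.5) follows from Lemma 3.3, because $\eta z\ge0$ on $\{\Phi=0\}$. Furthermore $|w_d-L|_{x_0}=o(m)$. For a crossing this follows from the uniform continuity of $\nabla w_d$. For a jump it follows from one-sided continuity and the fact that, on balls of radius $O(\ell)$, $\Sigma$ is within $o(\ell)$ of its tangent plane.

Lemma 3.4 now gives $w^*(x_0)\ge cm$. If $x_0\in\Sigma$, it also gives $w^*>0$ on a ball $B_{c\ell}(x_0)$. On this ball,
$$\ell^{-2}p-Q=\ell^2\Delta z+\ell^2g,\qquad\ell^2\Delta(\ell^{-2}p-Q)=w_d-L-z.$$
Both right-hand sides are $o(m)$ in the averaged $L^2$ norm. Interior $H^2$ estimates and Sobolev embedding yield $\ell^{-2}p(x_0)=Q(x_0)+o(m)$. Since $W''(0)>0$, we have $Q(x_0)\ge cm$, and hence $p(x_0)>0$.

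*Step 2: Points near neither $\Sigma$ nor $\partial\Omega$.* Take $\Phi=L=w_d(x_0)$ and $Q=0$. Then $w^*(x_0)=w_d(x_0)+o(1)\ge c$.

*Step 3: Points near $\Gamma^-$, if $y_d=0$ on $\Gamma^-$.* Choose $y_\ell\in C_c^\infty(\Omega)$ converging uniformly to $y_d$ on the $2r_0$-neighborhood of $\Gamma^-$, so slowly that $\ell^2\|\Delta y_\ell\|_{L^\infty}\to0$. The choice $\Phi=L=y_\ell-\psi$, $Q=0$ gives $w^*(x_0)\ge c$.

*Step 4: Points near $\Gamma^-$, in the other case of (iii).* The function $t=\operatorname{dist}(\cdot,\partial\Omega)$ is $C^{1,1}$ near the boundary. With $s=t/(\sqrt2\ell)$ and $b=w_d(x_0)$, put
$$\Phi=b-(b+\psi)e^{-s}\cos s,\qquad Q=-(b+\psi)e^{-s}\sin s,\qquad L=\Phi+\ell^2\Delta Q.$$
Then $\ell^2\Delta\Phi=Q+O(\ell)$ and $L=b+O(\ell)$. Since $Q$ and $z$ vanish on $\partial\Omega$, Green's formula gives equality in (3.5).

For $s\le\pi/2$, the bound $\psi\le Ct$ gives $\Phi\ge b(1-e^{-s})-C\ell s$. For $s\ge\pi/2$, we have $|e^{-s}\cos s|\le e^{-3\pi/4}/\sqrt2<1/14$. Condition (iii) implies $|y_d|<14w_d$ on $\Gamma^-$, so $|b+\psi|\le14b$ on $D$ if $r_0$ is small. Thus $\Phi\ge c\min(s,1)$, and Lemma 3.4 applies with right-hand side $o(1)$.

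It remains to control $z$ for small $s$. Work on unit balls in the variable $x/\ell$. The function $\ell^{-2}p=\ell^2(\Delta w^*+g+\xi^*)$ is locally bounded in $L^2$, since $0\le\xi^*\le g^-$. Testing (2.4) with $\eta^2p\in\mathcal K$ bounds it locally in $H^1$, and hence in $L^6$. Therefore $\ell^2\Delta z$ is bounded in $L^6$ and tends to zero in $L^2$, so it tends to zero in $L^4$.

The boundary $W^{2,4}$ estimate is uniform for the dilated $C^{1,1}$ domains. It gives $\ell|\nabla z|=o(1)$ and thus $|z|\le o(1)\min(s,1)$. Consequently $w^*\ge c\min(s,1)$. □

### 3.3. Exactness of the convex problem

**Lemma 3.6.** *Under Assumption 3.1 and for small $\alpha$, we have $\mathcal A\subset\Omega^+$ and $p\ge0$ a.e. on $\Omega^+$. Moreover,*
$$\langle\mu,\varphi\rangle\ge0\quad\text{for every continuous }\varphi\in H_0^1(\Omega)\text{ with }\varphi\ge0\text{ on }\mathcal A.\tag{3.7}$$

**Proof.** The inclusion follows from (3.6), which also shows that $p>0$ in a neighborhood of $\Sigma$. Choose a Lipschitz function $0\le\zeta\le1$ with $\zeta=1$ on $\Omega^+$ and $p>0$ on $\Omega^-\cap\{\zeta>0\}$.

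The function $v=\zeta p^-=p^-1_{\Omega^+}$ belongs to $H_0^1(\Omega)$ and vanishes quasi-everywhere on $\mathcal A$. Testing (2.4) with $-v$ gives
$$\|\nabla v\|^2\le-(w^*-w_d,v)\le0.$$
Hence $p\ge0$ on $\Omega^+$.

For (3.7), put $\varphi_0=\zeta\varphi^+$ and $\varphi_n=(\varphi_0-np^+)^+$. The function $\varphi-\varphi_0$ vanishes on $\mathcal A$, so it lies in $\mathcal K$. So does $\min(\varphi_0,np^+)$, since $p\xi^*=0$. Their sum is $\varphi-\varphi_n$, and therefore
$$\langle\mu,\varphi\rangle\ge(w^*-w_d,\varphi_n)-\int_{\{\varphi_n>0\}}\big(\nabla p\cdot\nabla\varphi_0-n|\nabla p|^2\big)\ge(w^*-w_d,\varphi_n)-\frac{\|\nabla\varphi_0\|^2}{4n}.$$
As $n\to\infty$, $\varphi_n\to\varphi_01_{\{p\le0\}}$ in $L^2(\Omega)$. This limit is nonnegative and vanishes outside $\Omega^+$. Since $w^*-w_d\ge0$ on $\Omega^+$, (3.7) follows. □

**Proof of Theorem 3.2.** Let $(y,u,\xi)$ satisfy (3.1) with $\varepsilon=0$, and write $z=y-y^*$ and $v=u-u^*$. Using $-\Delta z=v+\xi-\xi^*$, $p=-\alpha u^*$ and $p\xi^*=0$, we find
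$$J(y,u)-J(y^*,u^*)=\frac12\|z\|^2+\frac\alpha2\|v\|^2+(p,\xi)+\langle\mu,z\rangle.\tag{3.8}$$
The last term is nonnegative by (3.7).

If $\xi=0$ on $\Omega^-$, then also $(p,\xi)\ge0$ by Lemma 3.6. The triple $(y^*,u^*,\xi^*)$ is feasible for $(R_0)$ because $\mathcal A\subset\Omega^+$. This proves assertion 2.

Now let $y=S(u)$ and $\mathcal N=\Omega^-\cap\{y=\psi\}$. Outside $\mathcal N$ we have $p\xi\ge0$. On $\mathcal N$ we have $\xi=-(u+g)$, and so
$$p\xi=\alpha u^*(u^*+v+g)\ge-\frac\alpha4(v+g)^2\ge-\frac{3\alpha}8v^2-\frac{3\alpha}4g^2.$$
Since $|z|=w^*$ on $\mathcal N$, estimate (3.6), Hardy's inequality and (2.3) give
$$|\mathcal N|\le C\big(\ell^{-2}\|z\|^2+\|\nabla z\|^2\big)\le C\ell^{-2}\big(\|z\|^2+\alpha\|v\|^2\big).$$
Inserting these bounds into (3.8) yields
$$J(y,u)-J(y^*,u^*)\ge\Big(\frac12-C\ell^2\Big)\|z\|^2+\Big(\frac18-C\ell^2\Big)\alpha\|v\|^2.$$
For small $\ell$ this is (3.3), which implies uniqueness. □

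### 3.4. The penalized problem

**Corollary 3.7.** *Let Assumption 3.1 hold, let $\psi<0$ on $\partial\Omega$, and fix $\alpha\le\alpha_0$. For sufficiently small $\varepsilon>0$, depending on $\alpha$, the problem*
$$\min J(y,u)\quad\text{s.t. }y\in Y,\quad-\Delta y-\varepsilon^{-1}\max(0,\psi-y)=u+f$$
*has a unique global solution. Together with $\xi=w^-/\varepsilon$, it is the unique solution of $(R_\varepsilon)$.*

**Proof.** Let $(y_\varepsilon,u_\varepsilon)$ be any global solution and $p_\varepsilon=-\alpha u_\varepsilon$. We first recall the adjoint equation, cf. [12]. Eliminating $u$ and differentiating in a direction $v\in Y$ gives
$$(y_\varepsilon-y_d,v)+(p_\varepsilon,\Delta v)\ge\varepsilon^{-1}\big(p_\varepsilon,\,v1_{\{w_\varepsilon<0\}}-v^-1_{\{w_\varepsilon=0\}}\big).$$
The left side is thus an $L^2$-bounded linear functional, and by density the inequality holds pointwise for its representative. Hence $p_\varepsilon\in Y$ and
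$$-\Delta p_\varepsilon+\varepsilon^{-1}\chi p_\varepsilon=w_\varepsilon-w_d,\qquad0\le\chi\le1,\qquad\chi w_\varepsilon=-w_\varepsilon^-.$$

Weak $L^2$ convergence of controls implies $H^1_0$ convergence of the penalized states to the obstacle state [3, Theorem 2.5]. Comparison with $u^*$ and uniqueness therefore give $u_\varepsilon\to u^*$ in $L^2(\Omega)$. Testing the state equation with $w_\varepsilon^-$ gives $\|w_\varepsilon^-/\varepsilon\|\le\|u_\varepsilon+g\|$. Thus $y_\varepsilon$ is bounded in $Y$ and converges uniformly to $y^*$.

By (3.6) and Assumption 3.1(i), for small $\varepsilon$ we have $w_\varepsilon>0$ on $\Omega^-$ and near $\Sigma$, and $w_\varepsilon\ge w_d$ on $\Omega^+$. Interior estimates give $p_\varepsilon>0$ near $\Sigma$. Testing with $p_\varepsilon^-1_{\Omega^+}$ then shows that $p_\varepsilon\ge0$ on $\Omega^+$.

In particular, the penalized solution is feasible for $(R_\varepsilon)$. Every feasible triple satisfies
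$$J(y,u)-J(y_\varepsilon,u_\varepsilon)=\frac12\|y-y_\varepsilon\|^2+\frac\alpha2\|u-u_\varepsilon\|^2+(p_\varepsilon,\xi+\varepsilon^{-1}\chi w).$$
The last integrand vanishes on $\Omega^-$ and is nonnegative on $\Omega^+$ by (3.1). □

## 4. Error estimates for the a priori signature

We now locate the optimal contact set under stronger hypotheses, which imply Assumption 3.1.

**Assumption 4.1.**

(i) $y_d,\psi,f\in C^\infty(\bar\Omega)$, and $y_d=0>\psi$ on $\partial\Omega$.

(ii) $\Sigma=\{w_d=0\}$ is nonempty, and $a:=|\nabla w_d|>0$ on $\Sigma$.

(iii) $g<0$ on $\Omega^+$.

Let $J_\psi$ be the optimal value of the CAL problem (3.1), (3.2) with $\varepsilon=0$ and $\bar\sigma=\bar\sigma_\psi$. Let $J_0=\frac12\|w_d^-\|^2$ be the unavoidable tracking error, and put $I=\int_\Sigma a^2\,dS$.

**Theorem 4.2.** *Under Assumption 4.1 the following holds for small $\alpha$.*

1. *For $x\in\Omega^+$ with nearest point $x'\in\Sigma$, set*
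$$\delta_\alpha(x')=(4\alpha)^{1/4}+\alpha^{1/2}\,\frac{g(x')}{a(x')}.$$
*Then $x\in\mathcal A$ if $|x-x'|\ge\delta_\alpha(x')+C\alpha^{3/4}$, and $x\notin\mathcal A$ if $|x-x'|\le\delta_\alpha(x')-C\alpha^{3/4}$.*
2. *The free boundary $\partial\mathcal A$ is a $C^1$ hypersurface, and $\mathcal A$ has positive lower density at each point of it.*
3. *The optimal values satisfy*
$$J(y^*,u^*)=J_0+\frac{\sqrt2}6I\alpha^{3/4}+O(\alpha),\qquad J_\psi=J_0+\frac{\sqrt2}2I\alpha^{3/4}+O(\alpha).$$

Thus the leading displacement of the interface does not depend on the data. Enforcing the whole signature $\bar\sigma_\psi$ asymptotically triples the excess over $J_0$.

Near $\Sigma$ write $x=x'+tn(x')$ with $n=\nabla w_d/a$, and put $\tau=t/\ell$. For small fixed $r>0$ let $U_r=\Omega^+\cup\{0<t<r\}$.

**Lemma 4.3.** *Let $N\ge2$. For small $\ell$ there are a function $\delta=\delta_\alpha+O(\ell^3)$, polynomial in $\ell$ with coefficients in $C^\infty(\Sigma)$, and a function $\hat w$ on $U_r$ with the following properties. Put*
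$$\hat{\mathcal A}=\Omega^+\setminus\{-\delta<t\le0\},\qquad\hat p=\alpha(\Delta\hat w+g)1_{U_r\setminus\hat{\mathcal A}}.$$

1. *$\hat w=0$ on $\hat{\mathcal A}$. On the other side $\hat w$ is smooth up to $\partial\hat{\mathcal A}$, where $\hat w=|\nabla\hat w|=\hat p=0$.*
2. *On $U_r\setminus\hat{\mathcal A}$ we have $-\Delta\hat p=\hat w-w_d+\varrho$ with $\varrho=O(\ell^N)$, as well as $\hat w\ge c(t+\delta)^2$ and $|\nabla^3\hat w|\le C\ell^{-2}$.*
3. *$\hat p\ge0$ on $\Omega^+$.*

**Proof.** Let $W$ be the profile (3.4), continued analytically across $\tau_0=-\sqrt2$. We use the ansatz
$$\hat w=\sum_{j=0}^N(-\alpha\Delta^2)^j(w_d-\alpha\Delta g)+\sum_{j=1}^{N+1}\ell^jE_j(x',\tau),\qquad\delta=\sum_{j=1}^{N+1}\ell^j\delta_j(x'),\tag{4.1}$$
with $E_1=a(W-\tau)$ and $\delta_1=\sqrt2$. Each $E_j$ has the form $\operatorname{Re}\big(P_j(x',\tau)e^{(-1+i)\tau/\sqrt2}\big)$, where $P_j$ is a polynomial in $\tau$ with smooth coefficients.

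The first sum solves $\alpha\Delta(\Delta w+g)+w=w_d$ up to $O(\alpha^{N+1})$. For the second, expand $\ell^2\Delta=\partial_\tau^2+\ell H\partial_\tau+\cdots$ in powers of $\ell$, where $H=\Delta t|_\Sigma$. We also expand the three conditions
$$\hat w=\partial_\tau\hat w=\ell^2(\Delta\hat w+g)=0\qquad\text{at }\tau=-\delta/\ell.$$
At $\tau_0$ we have $W=W'=W''=0$ and $W'''=1$. Hence at order $j\ge2$ the earlier terms prescribe
$$E_j''''+E_j,\qquad E_j(\tau_0),\qquad E_j'(\tau_0),\qquad E_j''(\tau_0)-a\delta_j.$$
The first three data determine $E_j$ uniquely in the stated class, and the fourth determines $\delta_j$.

To compute $\delta_2$, let $b=\partial_t^2w_d|_\Sigma$ and $V=E_2+b\tau^2/2$. Then
$$V''''+V=\tfrac12b\tau^2-2HaW''',\qquad V(\tau_0)=V'(\tau_0)=0,\qquad a\delta_2=V''(\tau_0)+g.$$
Multiplying the equation by $W''$ and integrating by parts gives
$$V''(\tau_0)=\frac b2\int_{\tau_0}^\infty\tau^2W''\,d\tau-2Ha\int_{\tau_0}^\infty W''W'''\,d\tau.$$
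The second integral vanishes because $W''(\tau_0)=0$. The first equals $4\int_0^\infty(s-1)^2e^{-s}\sin s\,ds=0$. Thus $\delta_2=g/a$.

The remaining defects in $\hat w$, $\partial_t\hat w$ and $\Delta\hat w+g$ at $t=-\delta$ are $O(\ell^N)$ in every $C^k(\Sigma)$ norm. We remove them by adding a quadratic polynomial in $t+\delta$ with coefficients of that size. This proves assertion 1, the residual bound and the derivative bound.

For $-\delta\le t\le0$ we have $\ell^{-3}\hat p=aW''+O(\ell)$ in $C^1$ with respect to $\tau$. This function vanishes at the left endpoint. Since $W'''(\tau_0)=1$ and $W''>0$ on $(\tau_0,0]$, assertion 3 follows.

At $t=-\delta$ we have $\partial_t^2\hat w=-g/|\nabla(t+\delta)|^2\ge c$, and $\partial_t^3\hat w>0$ for $0\le t+\delta\le c\ell$. For larger $t$, we have $\hat w=\ell aW+O(\ell^2+t^2)\ge c(\ell+|t|)$ if $r$ is small. This gives the lower bound on $\hat w$. □

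**Lemma 4.4.** *For every $M$, if $N$ is sufficiently large, then*
$$\|w^*-\hat w\|_{L^\infty(U_{r/2})}+\|p-\hat p\|_{L^2(U_{r/2})}\le C\ell^M.$$

**Proof.** Put $z=w^*-\hat w$, $q=p-\hat p$ and $\hat\xi=-g1_{\hat{\mathcal A}}$. Extend $\varrho$ by zero, and let
$$\hat\mu=-w_d1_{\hat{\mathcal A}}+|\nabla\hat p|\,dS|_{\partial\hat{\mathcal A}}\ge0.$$
In $U_r$,
$$\Delta z=q/\alpha-(\xi^*-\hat\xi),\qquad-\Delta q=z-\varrho-(\mu-\hat\mu).$$
For every cutoff $0\le\eta\in C_c^\infty(U_r)$, Lemmas 3.6 and 4.3 give
$$z(\xi^*-\hat\xi)\le0,\qquad q(\xi^*-\hat\xi)\le0,\qquad\langle\mu-\hat\mu,\eta z\rangle\le0.$$
Test the two equations with $\eta q$ and $\eta z$, respectively, and add. With $F=z^2+q^2/\alpha$, we obtain
$$\int\eta F\le\int\eta\varrho z-\int q\,(2\nabla\eta\cdot\nabla z+z\Delta\eta).$$
Also $-z\Delta z\le\ell^{-2}F$, which bounds $\int|\nabla z|^2$ by $C\ell^{-2}\int F$ over a slightly larger set. Since $|q|\le\ell^2F^{1/2}$, for fixed $r_1<r_2\le r$ we get
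$$\int_{U_{r_1}}F\le C\ell\int_{U_{r_2}}F+C\ell^{2N}.$$
Starting from (2.5), finitely many iterations make $\int_{U_{3r/4}}F$ as small as any prescribed power of $\ell$, provided $N$ is large. The supremum bound follows from $-\Delta|z|\le|q|/\alpha$ and the local maximum principle. □

We use three classical facts about solutions $v\ge0$ of $\Delta v=h1_{\{v>0\}}$ in $B_1$, where $h$ is bounded and $h\ge h_0>0$; see [10,13–15].

(F1) If $x\in\overline{\{v>0\}}$ and $B_\rho(x)\subset B_1$, then $\sup_{B_\rho(x)}v\ge h_0\rho^2/(2d)$.

(F2) Write $P_n(x)=\frac12((x\cdot n)^+)^2$ for a unit vector $n$. There are dimensional constants $\epsilon_0,\beta,C>0$ with the following property. If $h\equiv1$, $0\in\partial\{v>0\}$ and $\sup_{B_1}|v-P_n|\le\epsilon_0$, then $|v-P_{n'}|\le C|x|^{2+\beta}$ for some $n'$.

(F3) If $h$ is Hölder continuous and $\{v=0\}$ has positive lower density at a free boundary point, then the free boundary is a $C^1$ hypersurface near that point.

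**Proof of Theorem 4.2.** Apply Lemma 4.4 with $M=20$.

*Assertion 1.* By Lemma 4.3, $w^*>0$ in the layer wherever $t+\delta>C\ell^{10}$. On $\Omega^+\setminus\mathcal A$ we have $\Delta w^*=p/\alpha-g\ge c$, while $w^*\le C\ell^{20}$ on $\hat{\mathcal A}$. By (F1), $w^*$ vanishes at all points of $\hat{\mathcal A}$ at distance at least $C\ell^{10}$ from its boundary. Since $\delta=\delta_\alpha+O(\ell^3)$, the assertion follows.

*Assertion 2.* Let $x_0\in\partial\mathcal A$ and $\rho=\ell^3$. We have just shown that $x_0$ is within $C\ell^{10}$ of $\partial\hat{\mathcal A}$, so $|\hat p|\le C\ell^5$ on $B_{2\rho}(x_0)$. By Lemma 3.6, $p\ge0$ and $\Delta p\ge-C$ on this ball. The mean value inequality and Lemma 4.4 give $p\le C\ell^5$ on $B_\rho(x_0)$. Therefore
$$v(x)=\frac{w^*(x_0+\rho x)}{\rho^2|g(x_0)|}$$
solves an obstacle problem in $B_1$ with $h=1+O(\ell)$. Taylor expansion of $\hat w$ gives $v=P_n+O(\ell)$ for some $n$.

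Decrease $\epsilon_0$ if necessary so that, by (F1), any solution with $h\ge\frac12$ that is $\epsilon_0$-close to $P_n$ vanishes on $B_{1/4}(-n/2)$. Choose $\vartheta\in(0,\frac12)$ with $C\vartheta^\beta\le\epsilon_0/2$.

If $\|h-1\|_{L^\infty}$ is small enough, $\epsilon_0$-closeness to some $P_n$ passes from $v$ to $\vartheta^{-2}v(\vartheta\,\cdot)$. Indeed, a sequence of counterexamples would have a locally uniform limit with $h\equiv1$. The origin would remain on its free boundary by (F1), contradicting (F2).

Iteration gives $|\mathcal A\cap B_s(x_0)|\ge cs^d$ for all $s\le\rho$ and $x_0\in\partial\mathcal A$. By Lemma 2.2, $p=0$ a.e. on $\mathcal A$. The mean value inequality thus gives
$$\operatorname*{ess\,sup}_{B_s(x_0)}p\le(1-c)\operatorname*{ess\,sup}_{B_{3s}(x_0)}p+Cs^2.$$
Together with interior estimates in $\Omega\setminus\mathcal A$, this shows that $p$ is Hölder continuous near $\partial\mathcal A$. Now (F3) applies.

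*Assertion 3.* For every state, the integrand $\frac12(w-w_d)^2-\frac12(w_d^-)^2+\frac\alpha2u^2$ of $J-J_0$ is nonnegative. For the optimal pair, (4.1) and Lemma 4.4 show that its integral over $U_{r/2}$ is
$$\frac{\ell^3I}2\left(\int_{-\sqrt2}^\infty\big((W-\tau)^2+(W'')^2\big)\,d\tau-\int_{-\sqrt2}^0\tau^2\,d\tau\right)+O(\ell^4)=\frac{\sqrt2}6I\ell^3+O(\ell^4).$$
This proves the lower bound. For the upper bound, join $\hat w$ to $w_d$ by a fixed cutoff in $\{r/2<t<r\}$. The region outside $U_{r/2}$ then contributes $O(\alpha)$.

For a feasible point of the CAL problem, $w=0$ on $\Omega^+$. Hence $z=w-w_d$ satisfies $z=0$ and $\partial_nz=-a$ on $\Sigma$, and $\Delta z=-u+O(1)$ in $\Omega^-$. Let $s=t/(\sqrt2\ell)$ and $\phi=a(x')e^{-s}\cos s$ on $\Omega^-$, cut off in $\{r/2<t<r\}$. Then
$$I=\int_{\Omega^-}(\phi\Delta z-z\Delta\phi),\qquad\int_{\Omega^-}(\phi^2+\alpha|\Delta\phi|^2)=\frac{\ell I}{\sqrt2}+O(\ell^2).$$
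Since $\int|\phi|=O(\ell)$, the Cauchy–Schwarz inequality yields
$$\int_{\Omega^-}(z^2+\alpha u^2)\ge\sqrt2I\ell^3-C\ell^4.$$
Equality up to $O(\ell^4)$ is attained by $z=-\sqrt2\ell ae^{-s}\sin s$ with the same cutoff, and $u=0$ on $\Omega^+$. This choice is feasible for small $\ell$ and $r$, because $w_d=at+O(t^2)$ and $s-e^{-s}\sin s\ge c\min(s^2,s)$. □

## 5. Examples

**Example 5.1.** The data of [3, Example 5.1] are
$$\Omega=(0,1)^2,\qquad y_d=-\sin(\pi x_1)\sin(\pi x_2),\qquad f=2\pi^2y_d,\qquad\psi=-\tfrac14.$$
They satisfy Assumption 4.1. For small $\alpha$, the global solution is given by $(R_0)$. Its contact set is $\{y_d\le\psi\}$ with a layer of width
$$(4\alpha)^{1/4}-\frac{\pi^2\alpha^{1/2}}{2|\nabla y_d|}+O(\alpha^{3/4})$$
removed. The function $\max(y_d,\psi)$, taken as the optimal state in [3], is the limit as $\alpha\to0$. It is not itself a state, since its gradient jumps across $\Sigma$.

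**Example 5.2** (The reduced objective remains nonconvex). Let $\Omega$ be of class $C^{1,1}$, with $\psi=0$, $f=-1$ and $y_d=1$. Assumption 3.1 holds with $\Sigma=\emptyset$. For every bounded $v$ we have $S(sv)=0$ when $|s|$ is small, so the derivative of $J(S(\cdot),\cdot)$ at $0$ vanishes in all bounded directions. Convexity would make $0$ a global solution. For small $\alpha$ this contradicts (3.6).

The last result shows that smoothness of the data cannot replace Assumption 3.1.

**Proposition 5.3.** *Let $\Omega=(-1,1)$, $\psi=0$ and $f=-1$. There are $y_d\in C_c^\infty(\Omega)$ and $\alpha_n\to0$ such that (2.1) has at least two global solutions for each $\alpha=\alpha_n$.*

**Proof.** Take a nonzero smooth function $0\le\varphi\le1$ supported in $[1,5/4]$, and put
$$y_d(x)=\sum_{n\ge1}h_n\varphi(2^nx),\qquad h_n=10^{-4}2^{-2n^2},\qquad T_n=2^{-n}[1,5/4].$$

Let $T=(b_1,b_2)$ be a component of $\{y^*>0\}$. Testing $-(y^*)''=u^*-1$ with $\phi=(x-b_1)(b_2-x)$ gives $\int_Tu^*\phi\ge\int_T\phi$, and hence $\int_T(u^*)^2\ge\frac56|T|$. Replacing state and control by zero on $T$ is admissible, since $(y^*)'$ vanishes at interior contact points. Therefore
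$$\frac56\alpha|T|\le\int_T\big(2y^*y_d-(y^*)^2\big)\,dx.\tag{5.1}$$
Thus $T$ meets some $T_n$. For the smallest such index, (5.1) gives $\alpha\le\frac65h_n^2$.

On each subinterval of $T$ where $y_d=0$, the state solves $\alpha y''''+y=0$. Every solution of this equation satisfies
$$y(x+\sqrt2\pi\ell)+2\cosh(\pi)\,y(x)+y(x-\sqrt2\pi\ell)=0.$$
It therefore cannot be positive on an interval of length $9\ell$. The gaps adjacent to $T_n$ have length at least $\frac38\,2^{-n}>9\ell$, so $T$ meets only $T_n$.

By (5.1), for each $n$ every global solution satisfies exactly one of
$$\text{(a)}\quad y^*=0\text{ on }T_n,\qquad\qquad\text{(b)}\quad\max_{T_n}y^*\ge\frac{5\alpha}{12h_n}\ \text{ and }\ \alpha\le\frac65h_n^2.$$
Consider the two sets of $\alpha\in(0,\infty)$ for which some global solution satisfies (a) or (b), respectively. Both are closed: as $\alpha$ tends to a positive limit, optimal states are bounded in $Y$, and their uniform limits are optimal. The first set contains all large $\alpha$. The second contains all small $\alpha$, because $y_d$ is a state and hence $y^*\to y_d$ in $L^2(\Omega)$.

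The two sets cover the connected set $(0,\infty)$, so they intersect at some $\alpha_n\le\frac65h_n^2$. □

## 6. Conclusion

Under Assumption 3.1 and for small control cost, the a priori signature correctly identifies a region without contact force. This information alone turns the nonconvex control problem into a convex quadratic problem with the same unique solution. The quadratic growth condition assumed in [3,5] then holds on all of $L^2(\Omega)$. Under Assumption 4.1, the other half of the signature misplaces the interface by $(4\alpha)^{1/4}$ to leading order.

The threshold $\alpha_0$ depends on the data and has not been computed explicitly. Interfaces that meet $\partial\Omega$, control constraints, and exactness of the corresponding discrete problems remain open.
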